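# KDE Paring and the Number of Gaussian Mean Shift Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast mean shift algorithm of Freedman and Kisilev replaces a kernel density estimate (KDE) by a pared KDE, built on $m$ samples drawn from the original one. Its running time was derived under the assumption that a bounded number of mean shift iterations suffices. We determine how many are needed on worst-case data. We take the Gaussian kernel, fix the dimension and the ratio $\hat h/h\ge1$ of the new bandwidth to the old, and stop each trajectory at its first step of at most $\varepsilon$ bandwidths. If the kernel is truncated at a sufficiently large multiple of $\sqrt{\log(m/\varepsilon)}$ bandwidths, then the largest possible expected number of iterations per sample is $\min\{\varepsilon^{-2},m^{2/3}\}$, up to a power of $\log(m/\varepsilon)$. With this truncation or with none, the expected number for the slowest sample is at most $m$ times such a power, and this is sharp for $\varepsilon\ll m^{-3/2}$. Both exponents are independent of the dimension. If the samples are drawn from the data points instead of the KDE, no bound that is polylogarithmic in $1/\varepsilon$ is possible.

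**Key words.** kernel density estimate, mean shift, sampling, smoothed analysis, near-critical values

**AMS subject classifications.** 62H30, 68Q25, 68W40, 14P10

## 1. Introduction

Mean shift [9, 5] clusters a data set by moving each point uphill on a kernel density estimate (KDE) until it nearly stops. Its cost is a product of three factors: the number of trajectories, the cost of one iteration, and the number of iterations per trajectory. Freedman and Kisilev [8] reduce the first two by *KDE paring*. They draw $m$ samples from the KDE of the $n$ data points, run mean shift on the samples, and give each data point the label of its nearest sample.

The third factor, the average number of iterations $\xi$, is taken to be $O(1)$ in [8] on the strength of experience. For the Gaussian kernel it is not clear that $\xi$ can be usefully bounded at all. Convergence is arbitrarily slow near a degenerate critical point, and two data points are enough to produce one.

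A sample from a KDE, however, is a data point plus noise. Paring therefore carries out, as a step of the algorithm, the random perturbation that smoothed analysis [13] introduces as a model of the input. This suggests our question: *does paring itself control the number of iterations, whatever the data, and if so, what is that number?*

**1.1. Contributions.** We answer the question for the Gaussian kernel, with the dimension and the ratio of the two bandwidths held fixed. We use the usual stopping rule, which halts at the first step of length at most $\varepsilon$. Powers of $\log(m/\varepsilon)$ are ignored in this summary.

The first contribution is a pair of upper bounds, valid for every data set. Suppose that the kernel is truncated, as in [8], but at a radius of order $\sqrt{\log(m/\varepsilon)}$, so that the truncation error is far below $\varepsilon$. Then the expected value of $\xi$ is at most $m^{2/3}$. The expected number of iterations of the slowest trajectory is at most $m$, and this second bound also holds for the untruncated kernel.

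The second contribution is that both exponents are sharp in every dimension, the first for $\varepsilon\le m^{-1/3}$ and the second for $\varepsilon\ll m^{-3/2}$. We also show that the noise is necessary. If one samples from the data points themselves, $\xi$ can be of order $\varepsilon^{-2/3}$ with $m$ fixed.

**1.2. Relation to prior work.** The ascent inequality of Comaniciu and Meer [5] implies that mean shift started at a sample stops within $O(\varepsilon^{-2}\log m)$ iterations. We know of no better published bound for the Gaussian kernel that is uniform over data sets.

Carreira-Perpiñán [4] showed that Gaussian mean shift converges linearly at a nondegenerate mode, and sublinearly at bandwidths where modes merge. Our two-point examples are instances of the latter phenomenon. Yamasaki and Tanaka proved convergence for analytic kernels [14] and expressed the asymptotic rate through the Łojasiewicz exponent [15]. The constants in these rates, and the time before they take effect, depend on the data. For the Epanechnikov kernel the iteration terminates finitely [10]. Statistical analyses, such as [1] for mean shift and [12] for its subspace-constrained version, take the data from a fixed regular density, whereas our data are arbitrary.

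Smoothed analysis is due to Spielman and Teng [13]. The nearest precedent in clustering is the polynomial bound for $k$-means of Arthur, Manthey, and Röglin [2]; for continuous optimization, see Cortild and Cartis [6]. Arguments like that of [2] show that every short sequence of iterations makes definite progress. This fails for Gaussian mean shift, whose steps tend to zero, so we count the steps of each size.

Two of our tools come from elsewhere. The use of polynomial approximation and semialgebraic curves to count near-critical values is due to Yomdin [16], and D'Acunto and Kurdyka [7] use related curves to bound gradient trajectories. The idea of rotating a Gaussian vector along a circle, so that estimates do not depend on its dimension, is taken from Kane [11]. Lemma 3.3 combines the two.

**1.3. Paper outline.** Section 2 defines the problem and states the results. Section 3 proves the upper bounds, and section 4 the lower bounds. Section 5 applies them to the running time of fast mean shift. Section 6 concludes.

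## 2. Iteration counts after paring

**2.1. A brief review of paring.** Let $x_1,\dots,x_n\in\mathbb R^d$ be the data, with repetitions allowed, and let $f$ be their Gaussian KDE with bandwidth $h$. The pared KDE has $m$ centers drawn independently from $f$, and a bandwidth $\hat h\ge h$. We measure all lengths in units of $\hat h$ and put $\sigma=h/\hat h\in(0,1]$. The samples are then

$$X_j=y_j+\sigma Z_j,\qquad y_j=x_{r_j},\qquad j=1,\dots,m,\tag{2.1}$$

where the $r_j$ are uniform on $\{1,\dots,n\}$, the $Z_j$ are standard Gaussian vectors, and all are independent. The bandwidth rule of [8] gives $\sigma=(m/n)^{1/(d+1)}$, which is constant when the sampling factor $n/m$ is fixed.

Let $w(z)=e^{-\|z\|^2/2}$. For a truncation radius $\gamma\in(0,\infty]$, let $w_\gamma(z)=w(z)\mathbf 1_{\{\|z\|\le\gamma\}}$. The mean shift map is

$$M(x)=\frac{\sum_j w_\gamma(X_j-x)\,X_j}{\sum_j w_\gamma(X_j-x)}.$$

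**2.2. The problem.** The trajectory of the $i$th sample is $u_0=X_i$, $u_{t+1}=M(u_t)$, and its step lengths are $s_t=\|u_{t+1}-u_t\|$. Given a tolerance $\varepsilon$, define

$$T_i=\min\{t\ge0:s_t\le\varepsilon\},\qquad \xi=\frac1m\sum_{i=1}^mT_i .$$

We wish to know how large $\mathbb E\,\xi$ and $\mathbb E\max_iT_i$ can be. The former governs the total work, and the latter the time when all trajectories run in parallel. The expectation is over the algorithm's own sampling.

**2.3. The two exponents.**

**Theorem 2.1.** *For every $d$ there are constants $C_0$ and $C$ with the following property. Let $m\ge2$, $0<\varepsilon\le1/2$, and $0<\sigma\le1$, and put*

$$R=\sqrt{C_0\log\frac{m}{\varepsilon\sigma}},\qquad\Lambda=\frac R\sigma .$$

*Then, for every data set in $\mathbb R^d$:*

*(a) if $R\le\gamma<\infty$, then $\mathbb E\,T_i\le\Lambda^C(\gamma^dm)^{2/3}$ for each $i$, so the same bound holds for $\mathbb E\,\xi$;*

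*(b) if $R\le\gamma\le\infty$, then $\mathbb E\max_iT_i\le\Lambda^Cm$.*

*Both bounds also hold conditionally on the indices $r_1,\dots,r_m$.*

*Proof.* See section 3. ∎

**Theorem 2.2.** *Fix $d$ and $\sigma\in(0,1]$. There are $c>0$ and $m_0$ such that, whenever $n\ge m\ge m_0$, $0<\varepsilon\le c$, and $R\le\gamma\le\infty$:*

*(a) some data set of $n$ points has $\mathbb E\,\xi\ge c\min\{\varepsilon^{-2},(m/\log m)^{2/3}\}$;*

*(b) if $\varepsilon\le cm^{-3/2}$, some data set of $n$ points has $\mathbb E\max_iT_i\ge cm$.*

*Proof.* See section 4. ∎

Lemma 3.1 below also gives $T_i\le R^2/\varepsilon^2$. For $\gamma=R$ and fixed $d$ and $\sigma$, the worst-case value of $\mathbb E\,\xi$ is therefore $\min\{\varepsilon^{-2},m^{2/3}\}$, up to a power of $\log(m/\varepsilon)$.

The exponent $2/3$ can be understood informally as follows. In a unit cube with $N$ samples nearby, the noise perturbs the mean shift vector by about $N^{-1/2}$, so the cube should hold a trajectory for at most about $\sqrt N$ steps. A trajectory with $T$ steps gains only a logarithmic amount of log-density, which limits its length to about $\sqrt T$. The worst case spreads the $m$ samples evenly over these $\sqrt T$ cubes. This gives $T\approx\sqrt T\,(m/\sqrt T)^{1/2}$, or $T\approx m^{2/3}$.

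The exponent $1$ has a different cause. Among order $m$ isolated pairs of samples, one is likely to be within $1/m$ of the distance at which its two modes merge.

**2.4. Why sample from the KDE?** Freedman and Kisilev sample from $f$, rather than from the points $x_i$, in order to retain information about $h$. The iteration count gives another reason for their choice.

**Proposition 2.3.** *Suppose that the noise in (2.1) is omitted, so that $X_j=y_j$. There are absolute constants $c>0$ and $m_0$ such that, whenever $n\ge m\ge m_0$, $0<\varepsilon\le c$, and $3\le\gamma\le\infty$, some data set of $n$ points has $\mathbb E\,\xi\ge c\,\varepsilon^{-2/3}$.*

*Proof.* See section 4. ∎

## 3. Proof of Theorem 2.1

We condition on the indices, so that $y_1,\dots,y_m$ are arbitrary fixed points. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. They do not depend on $C_0$, which is chosen last. Put

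$$\eta=e^{-R^2/4},\qquad\vartheta=\frac{\sigma^d}{100R}.$$

Taking $C_0$ large makes $R$ larger than any prescribed constant, and $\eta$ smaller than any prescribed power of $\varepsilon\sigma/(mR)$. We use both facts freely. In particular, the event

$$\mathcal G=\{\|Z_j\|\le R\text{ for all }j\}$$

fails with probability at most $3^{d/2}me^{-R^2/3}\le\eta$.

We begin with the standard ascent inequality [5].

**Lemma 3.1.** *Let $\Phi(x)=\sum_j\big(w(X_j-x)-e^{-\gamma^2/2}\big)_+$. Along the trajectory of any sample, $3/4\le\Phi(u_t)\le m$ and $\Phi(u_{t+1})\ge(1+s_t^2/2)\,\Phi(u_t)$. Consequently*

$$\sum_t\min(s_t,1)^2\le R^2,\qquad T_i\le R^2/\varepsilon^2.\tag{3.1}$$

*Proof.* The function $r\mapsto(e^{-r}-e^{-\gamma^2/2})_+$ is convex, and $-e^{-r}\mathbf 1_{\{r\le\gamma^2/2\}}$ is a subgradient at $r$. Hence, for $u'=M(u)$,

$$\Phi(u')-\Phi(u)\ge\frac12\sum_jw_\gamma(X_j-u)\big(\|X_j-u\|^2-\|X_j-u'\|^2\big)=\frac{\|u'-u\|^2}{2}\sum_jw_\gamma(X_j-u).$$

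The last sum is at least $\Phi(u)$. Also $\Phi(u_0)\ge1-e^{-\gamma^2/2}\ge3/4$ and $\Phi\le m$. Taking logarithms and using $\log(1+s^2/2)\ge\min(s,1)^2/3$ gives (3.1). ∎

Next we localize. Let $Q$ range over the closed unit cubes of the integer lattice, and put

$$J_Q=\{j:\operatorname{dist}(y_j,Q)\le2R\},\qquad N_Q=|J_Q|.$$

Each index belongs to at most $CR^d$ of the sets $J_Q$, so

$$\sum_QN_Q\le CR^dm.\tag{3.2}$$

When $Q$ is fixed, we write $z_j=X_j-x$ and

$$F(x)=\sum_{j\in J_Q}w(z_j),\qquad\text{so that}\qquad\nabla F(x)=\sum_{j\in J_Q}w(z_j)z_j .$$

On $\mathcal G$ we have $\|z_j\|\le4R$ whenever $j\in J_Q$ and $\operatorname{dist}(x,Q)\le1$. We also have $\|z_j\|>R$ whenever $j\notin J_Q$ and $x\in Q$.

Let $B\in[1/2,m]$ and $\delta\in[\varepsilon,\vartheta]$ be integer powers of $2$. There are at most $R^4$ such pairs. Define

$$S=\{x\in Q:\ B/2\le F(x)\le3B,\ \ \|\nabla F(x)\|\le3B\delta\}.$$

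Call a subset of $S$ *separated* if the values of $F$ at any two of its points differ by at least $B\delta^2/10$. Let $\tau(Q,B,\delta)$ be the largest size of a separated subset, and let $\tau_Q=\sum_{B,\delta}\tau(Q,B,\delta)$. The variable $\tau_Q$ depends only on $(Z_j)_{j\in J_Q}$, and it vanishes if $N_Q=0$.

**Lemma 3.2.** *On $\mathcal G$ we have $T_i\le4R^2/\vartheta^2+\sum_Q\tau_Q$, where the sum is over the cubes containing one of $u_0,\dots,u_{T_i}$.*

*Proof.* By (3.1), at most $4R^2/\vartheta^2$ steps are longer than $\vartheta/2$. To every other step $t<T_i$ assign a type $(Q,B,\delta)$ such that

$$u_t\in Q,\qquad B\le\Phi(u_t)<2B,\qquad\delta/2<s_t\le\delta .$$

On $Q$, both $\Phi$ and $\sum_{j\le m}w_\gamma(z_j)$ are within $\eta$ of $F$, and $\sum_{j\le m}w_\gamma(z_j)z_j$ is within $\eta$ of $\nabla F$. This is because each index contributes an error of at most $Re^{-R^2/2}$. Hence $B/2\le F(u_t)\le3B$ and $\|\nabla F(u_t)\|\le\delta(2B+2\eta)+\eta\le3B\delta$, so $u_t\in S$.

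If $t<t'$ have the same type, Lemma 3.1 gives $F(u_{t'})-F(u_t)\ge B\delta^2/8-2\eta\ge B\delta^2/10$. The iterates of one type therefore form a separated set. ∎

Our aim is now to show that the mean of $\tau_Q$ is at most about $\sqrt{N_Q}$. For a smooth function $P(x,Z)$ on $\mathbb R^d\times\mathbb R^D$, let

$$\rho_P(x,Z)=\min_{\|e\|=1}\big\|\nabla_Z\langle e,\nabla_xP(x,Z)\rangle\big\|.$$

This measures how strongly the noise moves the gradient in the least responsive direction. In the next lemma it is essential that the constant does not depend on $D$.

**Lemma 3.3.** *Let $P$ be a real polynomial of degree at most $k$ on $\mathbb R^d\times\mathbb R^D$, where $k\ge2$. Let $Z$ be standard Gaussian in $\mathbb R^D$, and let $a,b,\kappa>0$. Put*

$$\Sigma=\{x\in Q:\ \|\nabla_xP(x,Z)\|\le a,\ \ \rho_P(x,Z)\ge b\}.$$

*Let $\mathcal N$ be the largest number of values of $P(\cdot,Z)$ on $\Sigma$ that differ pairwise by at least $\kappa$. Then*

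$$\mathbb E\,\mathcal N\le k^C\Big(1+\frac{a^2}{b\kappa}\Big).$$

*Proof.* Call a set or function *tame* if it is defined by a first-order formula over the reals in which the numbers of variables and of polynomial conditions are bounded in terms of $d$, and the degrees are $O(k)$. For $s$ polynomials of degree at most $k$ in $q$ variables, there is an adapted cylindrical algebraic decomposition with at most $(sk)^{2^{O(q)}}$ cells [3, Chapters 5 and 11]. It follows that a tame subset of $\mathbb R$ is a union of at most $k^C$ points and intervals.

We need two further facts. First, from a tame family of nonempty compact sets we can select points tamely, by taking lexicographic minima. Second, a tame function $g:A\to\mathbb R$ with $A\subset\mathbb R$ is $C^1$ off a finite set, and

$$\int_A|g'|\le k^C|g(A)|,\tag{3.3}$$

where $|\cdot|$ denotes Lebesgue measure for sets. To see (3.3), write the left side as $\int\#\{t:g(t)=v,\ g'(t)\ne0\}\,dv$. The points counted are isolated points of the tame set $g^{-1}(v)$.

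*Step 1: from values to projections.* Fix $Z$. The set $\Sigma$ is compact and tame, since the condition $\rho_P\ge b$ is a lower bound on a $d\times d$ Gram matrix whose entries are polynomials in $x$. So $V=P(\Sigma,Z)$ is tame, and $\mathcal N\le k^C+|V|/\kappa$.

For $v\in V$, tamely select $x(v)\in\Sigma$ with $P(x(v),Z)=v$. Differentiating gives $1\le a\|x'(v)\|$ for almost every $v\in V$. Let $\pi_1,\dots,\pi_d$ be the coordinate functions. Applying (3.3) to each $\pi_l(x(v))$ gives

$$|V|\le ak^C\sum_{l=1}^d|\pi_l(\Sigma)|.$$

By Fubini's theorem, it remains to prove that, for each hyperplane $\Pi=\{\pi_l=\text{const}\}$,

$$\mathbb P(\Sigma\cap\Pi\ne\emptyset)\le k^Ca/b.\tag{3.4}$$

*Step 2: hitting a hyperplane.* Let $\mathcal W$ be the set of pairs $(Z,Z')$ for which there exist $x\in Q\cap\Pi$ and a unit vector $e$ such that

1. $\|\nabla_xP(x,Z)\|\le a$;
2. $\langle e,\nabla_x^2P(x,Z)\,v\rangle=0$ for every $v$ parallel to $\Pi$;
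3. $\big|\big\langle\nabla_Z\langle e,\nabla_xP(x,Z)\rangle,\,Z'\big\rangle\big|\ge b/2$.

Let $Z'$ be an independent copy of $Z$, and suppose that $\Sigma$ meets $\Pi$ at $x$. Condition 2 imposes only $d-1$ linear equations on $e$, so it has a unit solution. Given $Z$, the inner product in condition 3 is then a centered normal variable with standard deviation at least $b$. Therefore

$$\mathbb P(\Sigma\cap\Pi\ne\emptyset)\le2\,\mathbb P(\mathcal W).$$

Now put $Z_\phi=Z\cos\phi+Z'\sin\phi$, and let $A$ be the set of $\phi\in[0,\pi/2]$ for which $(Z_\phi,dZ_\phi/d\phi)\in\mathcal W$. For every $\phi$ this pair has the law of $(Z,Z')$, so $\mathbb E|A|=\frac\pi2\mathbb P(\mathcal W)$.

Fix $Z$ and $Z'$. Conditions 1–3 along the circle involve only the polynomial $P(x,\alpha Z+\beta Z')$ in the $d+2$ variables $(x,\alpha,\beta)$, and its derivatives. We may thus select witnesses $x(\phi)$ and $e(\phi)$, for $\phi\in A$, as tame functions of $\sin\phi$. Let $g(\phi)=\nabla_xP(x(\phi),Z_\phi)$.

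Since $x'(\phi)$ is parallel to $\Pi$, the chain rule and conditions 2 and 3 give $|\langle e(\phi),g'(\phi)\rangle|\ge b/2$ almost everywhere on $A$. By condition 1, each coordinate of $g$ takes values in $[-a,a]$. Inequality (3.3) is unaffected by the monotone change of variable, so

$$\frac b2\,|A|\le\int_A\|g'\|\le2dak^C .$$

Taking expectations proves (3.4). ∎

We return to a fixed triple $(Q,B,\delta)$ with $N=N_Q\ge1$, and regard $F$ as a function of $x$ and $Z=(Z_j)_{j\in J_Q}$. Direct differentiation gives

$$\rho_F^2=\sigma^2\min_{\|e\|=1}\sum_{j\in J_Q}w(z_j)^2\,\big\|(I-z_jz_j^{\mathsf T})e\big\|^2.\tag{3.5}$$

Call $x\in S$ *regular* if $\rho_F\ge\sigma\vartheta^2F(x)/\sqrt N$, and *singular* otherwise. Let $\tau^{\rm reg}$ and $\tau^{\rm sing}$ be the largest sizes of separated sets of regular and of singular points. Then $\tau(Q,B,\delta)\le\tau^{\rm reg}+\tau^{\rm sing}$.

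**Lemma 3.4.** $\mathbb E[\tau^{\rm reg}\mathbf 1_{\mathcal G}]\le\Lambda^C\sqrt N$.

*Proof.* Let $k_0=\lceil100R^2\rceil$, and replace $e^{-r}$ by its Taylor polynomial of degree $k_0+1$. On $0\le r\le8R^2$, the error and its first two derivatives are at most $(8eR^2/k_0)^{k_0}\le e^{-k_0}$. Making this replacement in each term of $F$, with $r=\|z_j\|^2/2$, gives a polynomial $P(x,Z)$ of degree at most $CR^2$. On $\mathcal G$ and for $x\in Q$,

$$|P-F|\le\eta,\qquad\|\nabla_xP-\nabla F\|\le\eta,\qquad|\rho_P-\rho_F|\le\eta .$$

Hence $\tau^{\rm reg}\mathbf 1_{\mathcal G}\le\mathcal N$, where $\mathcal N$ is as in Lemma 3.3 with

$$a=4B\delta,\qquad b=\frac{\sigma\vartheta^2B}{4\sqrt N},\qquad\kappa=\frac{B\delta^2}{20}.$$

Here $a^2/(b\kappa)=1280\sqrt N/(\sigma\vartheta^2)$, and the lemma follows. ∎

Singular points do occur: the midpoint of two isolated samples at distance $2$ is one. We handle them by a direct volume estimate.

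**Lemma 3.5.** *Let $\psi(z)=w(z)z$. For all $v\in\mathbb R^d$ and $\zeta>0$,*

$$\operatorname{vol}\{(z,z'):\|z\|,\|z'\|\le2,\ \|\psi(z)+\psi(z')-v\|\le\zeta\}\le C\zeta^d\log(2+1/\zeta).$$

*Proof.* Put $r=|1-\|z\||$ and $r'=|1-\|z'\||$. By symmetry we may assume $r'\le r$. The map $\psi$ is at most two-to-one, and for $\|z\|\le2$ we have $|\det D\psi(z)|=w(z)^d\,|1-\|z\|^2|\ge cr$.

Consider the part of the set where $2^{-l-1}<r\le2^{-l}$, with $l\ge0$. Here $z'$ lies in a set of volume at most $C2^{-l}$. For each $z'$, the admissible $z$ have volume at most $C2^l\zeta^d$, by a change of variables. Each $l$ thus contributes at most $C\zeta^d$. Sum over those $l$ with $2^{-l}\ge\zeta^d$. In the remaining part $r\le\zeta^d$, so its volume is at most $C\zeta^d$. ∎

**Lemma 3.6.** $\mathbb E[\tau^{\rm sing}\mathbf 1_{\mathcal G}]\le\Lambda^C$.

*Proof.* All indices in this proof range over $J_Q$.

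*Step 1: the structure of a singular point.* Assume $\mathcal G$, let $x$ be singular, and put $p_j=w(z_j)/F(x)$. By (3.5) and the Cauchy–Schwarz inequality, some unit vector $e$ satisfies

$$\sum_jp_j\big\|(I-z_jz_j^{\mathsf T})e\big\|<\vartheta^2 .$$

Every eigenvalue of $I-zz^{\mathsf T}$ equals $1$ or $1-\|z\|^2$. So $\|(I-zz^{\mathsf T})e\|\ge\vartheta$ outside the shell $|1-\|z\||\le\vartheta$, and the $z_j$ outside this shell have total weight $\sum p_j\le\vartheta$.

It follows that the shell contains at least $(1-\vartheta)F(x)\ge B/4$ of the $z_j$. It also contains at least two. If it contained only one, then

$$\|\nabla F(x)\|/F(x)=\Big\|\sum_jp_jz_j\Big\|\ge(1-\vartheta)^2-4R\vartheta>1/2,$$

whereas this ratio is at most $6\delta<1/2$ on $S$.

Within distance $1$ of $Q$ we have $\|\nabla\log F\|\le4R$ and $\|\nabla^2F\|\le(1+16R^2)F$. Since $\delta\le\vartheta$, it follows that $F\le6B$ and $\|\nabla F\|\le\zeta:=200R^2B\delta$ on the ball of radius $\delta$ about $x$.

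For any point $x'$, let $N_{\rm sh}(x')$ count the $j$ with $|1-\|X_j-x'\||\le2\vartheta$, and let $N_{\rm ball}(x')$ count the $j$ with $\|X_j-x'\|\le3$. If $\|x'-x\|\le\delta$, each index of the second kind contributes at least $e^{-8}$ to $F(x)$. Thus every $x'$ within $\delta$ of a singular point satisfies

$$\mathcal E(x'):\qquad N_{\rm sh}(x')\ge\max(2,B/4),\quad N_{\rm ball}(x')\le3e^8B,\quad\|\nabla F(x')\|\le\zeta .$$

*Step 2: for each fixed $x'$, $\mathbb P(\mathcal E(x'))\le\Lambda^C\delta^d$.* Let $g_j$ be the density of $X_j$, let $\bar g_j$ be its maximum within distance $2$ of $x'$, and let $\nu=\sum_j\bar g_j$. Then $\mathbb EN_{\rm sh}\le C\vartheta\nu$.

If the maximum is attained at $u$, then $g_j(u+v)+g_j(u-v)\ge2e^{-1/2}\bar g_j$ for $\|v\|\le\sigma$. Integrating over these $v$ gives $\beta:=\mathbb EN_{\rm ball}\ge c\sigma^d\nu$. In particular $\mathbb EN_{\rm sh}\le C\beta/R$.

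For a sum $Y$ of independent indicators we use the Chernoff bounds $\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$ and $\mathbb P(Y\ge t)\le2^{-t}$ for $t\ge2e\,\mathbb EY$. Let $K$ be a large absolute constant. There are three cases.

- Suppose $\beta\ge KR^2$. On $\mathcal E(x')$ we have $N_{\rm ball}\le12e^8N_{\rm sh}$, so either $N_{\rm ball}\le\beta/2$ or $N_{\rm sh}\ge\beta/(24e^8)$. Since $R$ is large, the Chernoff bounds give $\mathbb P(\mathcal E(x'))\le2e^{-R^2}\le\delta^d$.
- Suppose $\beta<KR^2$ and $B\ge8eKR^2$. Since $\mathbb EN_{\rm sh}\le\beta$, we have $\mathbb P(N_{\rm sh}\ge B/4)\le2^{-B/4}\le\delta^d$.
- Suppose $\beta<KR^2$ and $B<8eKR^2$. Then $\nu\le CR^2\sigma^{-d}$ and $\varepsilon\le\zeta\le CR^4\delta$. On $\mathcal E(x')$, two samples lie within distance $2$ of $x'$, and $\|\sum_j\psi(X_j-x')\|\le\zeta$. Take a union bound over the two indices, condition on all other samples, and apply Lemma 3.5. This gives $\mathbb P(\mathcal E(x'))\le C\nu^2\zeta^d\log(2+1/\zeta)\le\Lambda^C\delta^d$.

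*Step 3: counting.* Assume $\mathcal G$, and place a ball of radius $\delta$ at each point of a separated set of singular points. On each ball, $F$ stays within $\zeta\delta=200R^2B\delta^2$ of its value at the center. The values at the centers are $B\delta^2/10$ apart, so no point lies in more than $CR^2$ balls. By Step 1,

$$\tau^{\rm sing}\,\delta^d\le CR^2\operatorname{vol}\{x':\operatorname{dist}(x',Q)\le1,\ \mathcal E(x')\text{ holds}\}.$$

Take expectations and use Step 2. ∎

*Proof of Theorem 2.1.* By (3.1), the complement of $\mathcal G$ contributes at most $\eta R^2/\varepsilon^2\le1$ to either expectation. Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation conditional on $\mathcal G$. The $Z_j$ remain independent under $\mathbb P'$. Summing Lemmas 3.4 and 3.6 over $B$ and $\delta$ gives

$$\mathbb E'\tau_Q\le\Lambda^C\sqrt{N_Q}.\tag{3.6}$$

For part (b), extend the sum in Lemma 3.2 to all cubes, so that the bound no longer depends on $i$. Then apply (3.6), the inequality $\sqrt{N_Q}\le N_Q$, and (3.2).

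For part (a), fix $i$. Let $A_Q$ be the event that one of $u_0,\dots,u_{T_i}$ lies within distance $\gamma+3R$ of $Q$. We claim that $A_Q$ and $\tau_Q$ are independent under $\mathbb P'$.

On $\mathcal G$, every $X_j$ with $j\in J_Q$ lies within $3R$ of $Q$. If $i\in J_Q$, then $A_Q$ is therefore certain. If $i\notin J_Q$, these samples receive weight zero at every point farther than $\gamma+3R$ from $Q$. Deleting them changes neither the trajectory, up to and including its first point within that distance, nor the earlier decisions whether to stop. Thus $A_Q$ is determined by $(Z_j)_{j\notin J_Q}$, which proves the claim.

Let $\bar T=1+\mathbb E'T_i$, which is finite by (3.1). Lemma 3.2, the claim, (3.6), the Cauchy–Schwarz inequality, and (3.2) give

$$\bar T\le\Lambda^C+\Lambda^C\sum_Q\mathbb P'(A_Q)\sqrt{N_Q}\le\Lambda^C+\Lambda^C\sqrt m\,\Big(\sum_Q\mathbb P'(A_Q)\Big)^{1/2}.\tag{3.7}$$

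Cover $u_0,\dots,u_{T_i}$ by unit balls, starting with one centered at $u_0$ and centering a new one at each iterate that leaves the current ball. Between consecutive centers, the sum of $\min(s_t,1)$ is at least $1$. By (3.1), the number of balls is at most

$$1+\sum_{t<T_i}\min(s_t,1)\le1+R\sqrt{T_i}.$$

Since $\gamma\ge R$, each ball is within distance $\gamma+3R$ of at most $C\gamma^d$ cubes. By Jensen's inequality, $\sum_Q\mathbb P'(A_Q)\le C\gamma^dR\,\bar T^{1/2}$. Substituting in (3.7) yields $\bar T\le\Lambda^C(\gamma^dm)^{1/2}\,\bar T^{1/4}$, and part (a) follows. ∎

## 4. The lower bounds

**4.1. A long, shallow ramp.** We choose data whose density rises just steeply enough that the sampling noise cannot stop a trajectory.

*Proof of Theorem 2.2(a).* Let $\ell=c_1\min\{1/\varepsilon,(m/\log m)^{1/3}\}$, where $c_1<1/2$ is a small constant depending on $d$. Once $c_1$ is fixed, the choice of $c$ and $m_0$ makes $\ell$ as large as we wish.

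Write $x=(x^\parallel,x^\perp)\in\mathbb R\times\mathbb R^{d-1}$. On the segment $0\le x^\parallel\le\ell$, $x^\perp=0$, take the probability density proportional to $e^{x^\parallel/\ell}$, and let $x_i$ be its $(i/n)$-quantile. Consider the tube

$$U=\{x:\ell/8\le x^\parallel\le7\ell/8,\ \|x^\perp\|\le1\}.$$

In this proof let $F(x)=\sum_{j=1}^mw(X_j-x)$ and $v=1+\sigma^2\in(1,2]$. Then

$$\mathbb EF(x)=\frac mn\sum_{i=1}^nv^{-d/2}e^{-\|x_i-x\|^2/(2v)}.$$

The distribution functions of the data and of the density differ by at most $1/n$. Replacing the average by an integral therefore changes $\mathbb EF$ and its gradient by $O(m/n)=O(1)$. Extending the integral from the segment to the whole axis changes them on $U$ by $O((m/\ell)e^{-c\ell^2})$. The resulting function is

$$G(x)=\alpha\,\frac m\ell\,\exp\Big(\frac{x^\parallel}{\ell}-\frac{\|x^\perp\|^2}{2v}\Big),\qquad c\le\alpha\le C .$$

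The summands of $F$ and $\nabla F$ are independent and bounded. Since $w^2+\|\nabla w\|^2\le Cw$, their second moments are $O(1/\ell)$ on $U$. Both $F$ and $\nabla F$ are $Cm$-Lipschitz. Bernstein's inequality on a net of mesh $1/m$ shows that, with probability at least $1-1/m$, both are within $C\sqrt{(m/\ell)\log m}$ of their means throughout $U$. Truncation at $\gamma\ge R$ changes the corresponding sums by at most $1$.

On this event, for all $x\in U$,

$$\|M(x)-x-\nabla\log G(x)\|\le C\Big(e^{-c\ell^2}+\sqrt{\frac{\ell\log m}{m}}\Big)\le C\Big(e^{-c\ell^2}+\frac{c_1^{3/2}}{\ell}\Big)\le\frac1{2\ell}.$$

Now $\nabla\log G=(1/\ell,\,-x^\perp/v)$. A step from $U$ therefore increases $x^\parallel$ by an amount between $1/(2\ell)$ and $3/(2\ell)$, and so it is longer than $\varepsilon$. It also preserves $\|x^\perp\|\le1$, because $1-1/v\le1/2$.

Hence $T_i\ge\ell^2/4$ whenever the event holds and $X_i\in U\cap\{x^\parallel\le\ell/2\}$. The probability that $X_i$ lies in this set is bounded below by a positive constant. Thus $\mathbb ET_i\ge c\ell^2$ for large $m$. ∎

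**4.2. Isolated pairs.** The remaining bounds come from two kernels whose modes have just merged.

**Lemma 4.1.** *Let $\gamma\ge3$. Suppose that two samples are at distance $2a$, where $1/2\le a^2\le1$, and that all other samples are at distance at least $L$ from both. For any $t_0$, if $L$ is large enough in terms of $m$ and $t_0$, then the trajectory of either sample satisfies*

$$s_t\ge\tfrac1{10}\,a^{6(t+1)}(t+1)^{-3/2}\qquad(0\le t\le t_0).$$

*Proof.* Suppose first that there are no other samples, and place the two at $\pm a$ on an axis. The iteration is $u\mapsto a\tanh(au)$. In terms of $v_t=a|u_t|$, it reads $v_0=a^2$ and $v_{t+1}=a^2\tanh v_t$.

Since $\tanh v\ge v/\sqrt{1+v^2}$, we have $v_{t+1}^{-2}\le a^{-4}(v_t^{-2}+1)$. By induction, $v_t^{-2}\le a^{-4(t+1)}(t+1)$. As $0<v_t\le1$,

$$s_t\ge v_t-\tanh v_t\ge v_t^3/5,$$

which gives twice the stated bound.

As $L\to\infty$, the map $M$ converges uniformly to the two-point map on the unit neighborhood of the segment joining the pair. The two-point map is Lipschitz there, uniformly in $a$. The first $t_0+1$ step lengths therefore converge uniformly as well. ∎

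*Proof of Theorem 2.2(b).* Divide the $n$ data points as evenly as possible among $m$ widely separated sites. Each site is picked with probability between $1/(2m)$ and $2/m$. The number of sites receiving exactly two samples has mean at least $cm$ and never exceeds $m$. With probability bounded below, it is therefore at least $cm/2$.

Condition on the indices. The half-distances $a$ of these pairs are independent copies of $\sigma\|Z_1-Z_2\|/2$, whose density is positive and continuous at $1$. Each satisfies $1-1/m\le a^2\le1$ with probability at least $c/m$, where $c$ now depends on $d$ and $\sigma$. So, with probability bounded below, some pair does.

If the sites are far enough apart, Lemma 4.1 applies to that pair with $t_0=m$, except on an event of arbitrarily small probability. It gives $s_t\ge c'm^{-3/2}$ for all $t\le m$, with $c'>0$ absolute. Hence $\max_iT_i\ge m$ when $\varepsilon<c'm^{-3/2}$. ∎

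*Proof of Proposition 2.3.* Take $\lfloor m/2\rfloor$ widely separated pairs of sites, with the two sites of each pair at distance exactly $2$. Divide the data as evenly as possible among the sites. With probability bounded below, the $i$th sample is alone at its site and exactly one sample occupies the partner site. Lemma 4.1, with $a=1$ and $t_0=\lceil\varepsilon^{-2/3}\rceil$, then gives $s_t>\varepsilon$ whenever $t+1<(10\varepsilon)^{-2/3}$. ∎

## 5. Application: The complexity of fast mean shift

In the cost model of [8], each mean shift iteration uses one proximity query among the $m$ samples. Mapping the labels back to the data uses $n$ more. The total is $n+m(1+\xi)$, which is $O(n)$ if $\xi$ is assumed to be bounded. Our theorems remove the need for an assumption on $\xi$.

**Corollary 5.1.** *Fix $d$, $\sigma\in(0,1]$, and $A\ge1/3$. Let $\varepsilon=m^{-A}$ and $\gamma=R$. For all sufficiently large $m$ and all $n\ge m$, the supremum over data sets of the expected number of queries lies between*

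$$n+c\,m^{5/3}(\log m)^{-2/3}\qquad\text{and}\qquad n+m^{5/3}(\log m)^C .$$

*Proof.* Here $\Lambda$ and $\gamma$ are $O(\sqrt{\log m})$, and $\varepsilon^{-2}\ge m^{2/3}$. Apply Theorems 2.1(a) and 2.2(a). ∎

Thus, in this setting of a fixed bandwidth ratio, $O(n)$ expected queries suffice for every data set when $m$ is below $n^{3/5}$ by a polylogarithmic factor. They no longer suffice when $m\ge n^{3/5}\log n$. If the sampling factor $n/m$ is fixed and $\hat h$ follows the rule of [8], then $\sigma$ is constant, and the worst-case count is $n^{5/3}$ up to logarithms.

## 6. Conclusion

Paring a Gaussian KDE also regularizes the mean shift dynamics. For a fixed dimension and bandwidth ratio, and with truncation at a logarithmic radius, it makes the expected number of iterations polylogarithmic in the tolerance for every data set. For small tolerances, the sharp dependence on the sample size is $m^{2/3}$ for the average trajectory and $m$ for the slowest, up to logarithms.

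The results have three limits. First, the bound on the average uses truncation to obtain independence, so for the untruncated kernel we have only placed its exponent between $2/3$ and $1$. A constant truncation radius is not covered. Second, we have not optimized the powers of $\hat h/h$ or of the logarithm, and both depend on $d$. Third, we bound the time until the stopping rule is met, and that rule can be met near a saddle as well as near a mode.
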